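\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\dl}{\delta}
\def\phi{\varphi}
\def\half{\frac{1}{2}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CR}{\mathcal{R}}
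\newcommand{\CM}{\mathcal{M}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\wdh}{\widehat}
\newcommand{\wdt}{\widetilde}
\newcommand{\qv}[1]{\langle #1 \rangle}

\title{Monotonicity and dissipativity in time-inconsistent linear quadratic mean field games in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks when the Lasry--Lions monotonicity condition makes a time-inconsistent mean-field game well posed. The state solves a linear stochastic evolution equation in a Hilbert space, with control in the drift only. The cost is convex and quadratic, all its terms share one discount function, and its linear part is a continuous monotone function of the population mean. If the dynamics are mean-square dissipative in the norm defined by the control cost, we prove that there is exactly one closed-loop equilibrium among continuous affine feedbacks. This holds for every horizon, every coupling strength, and every continuous nonincreasing discount function. The proof rests on a convolution inequality, which shows that one half of the Lasry--Lions estimate survives time inconsistency. For deterministic dynamics, dissipativity is also necessary in the following sense. When it fails, adjoining one scalar state with $\dot x=u$ produces monotone games with hyperbolic discounting that have a continuum of such equilibria, and others that have none.
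\end{abstract}

\section{Introduction}
An agent who discounts the future at a nonconstant rate will later wish to abandon the plan that she now finds optimal. Following Strotz \cite{Str55}, one regards her successive selves as players in a game and looks for a feedback from which no self gains by deviating over a short time interval. Such a feedback is called a closed-loop equilibrium strategy. We refer to Bj\"ork, Khapko, and Murgoci \cite{BKM17} and Yong \cite{Yon12} for the continuous-time theory.

For linear-quadratic (LQ) problems, the equilibrium feedback is described by a nonlocal Riccati equation. Its global solvability, for weights that are monotone in the initial time, was proved by Yong \cite{Yon17} in finite dimensions and by Dou and L\"u \cite{DL20} in Hilbert spaces. Outside the LQ class, a continuous equilibrium need not exist when the noise is degenerate, even for a single agent \cite{LMW26}.

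Mean-field games (MFGs), introduced by Lasry and Lions \cite{LL07} and Huang, Malham\'e, and Caines \cite{HMC06}, describe large populations of interacting agents. The basic global result of the theory is that a monotone coupling gives uniqueness, however long the horizon and however strong the interaction. Its proof compares the optimal control in one equilibrium with the control used in another. For time-consistent LQ games in Hilbert spaces, well-posedness under a monotonicity condition is due to Federico, Ghilli, and Gozzi \cite{FGG25}; see \cite{GR25,LF26} for common noise. A time-inconsistent agent does not minimize any one functional over the whole horizon, so this comparison is not available. General existence results for time-inconsistent MFGs have been obtained by compactness, in discrete time \cite{BW23} and for relaxed equilibria of nondegenerate diffusions with bounded data \cite{BWYZ26,WZ26}. These methods do not give uniqueness. Mei and Zhu \cite{MZ20} obtain uniqueness by a contraction argument, for instance when the dissipation of the dynamics is large compared with the other data.

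Recently, Qian \cite{Qia26} derived the equilibrium system of time-inconsistent LQ MFGs in Hilbert spaces. It consists of a Riccati equation and a nonlocal forward-backward system. The system is shown there to be uniquely solvable under three hypotheses: monotonicity of the weights in the initial time (H1), a Lasry--Lions condition (H2), and a uniform bound on the solutions of a family of auxiliary Riccati equations (H3). In the time-consistent case, (H3) follows from (H2). Otherwise it is verified only for short horizons or weak coupling \cite[Proposition 5.3 and Remark 5.4]{Qia26}.

This leaves open whether monotonicity has any global consequence under time inconsistency, even in the leading example of \cite{Qia26}, hyperbolic discounting. We show that the answer depends on the dynamics. We consider autonomous linear state equations with control in the drift only, and convex quadratic costs whose terms share one discount function. Equilibria are sought among continuous affine feedbacks. The decisive property is dissipativity in the norm defined by the control cost. For $\dot X=AX+Bu$ with control cost $\half|u|^2$, it reads
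\begin{equation}\label{intro-diss}
e^{tA}BB^*e^{tA^*}\le BB^*,\qquad t\ge0.
\end{equation}
With state-dependent noise we use a mean-square version of this condition.

We obtain three results. First, for dissipative dynamics and any continuous nonincreasing discount function, an agent's equilibrium path responds monotonically to the linear part of her cost. The Lasry--Lions estimate holds with the constant $1$ replaced by $1/2$, and this constant is optimal. Second, under the same assumptions, the game has exactly one equilibrium for every horizon and every continuous monotone coupling through the mean. The coupling may be nonlinear and needs no growth bound. Third, for deterministic dynamics, we characterize the systems for which monotonicity suffices once a scalar state with $\dot x=u$ is adjoined. They are exactly those satisfying \eqref{intro-diss}. For every other system, both existence and uniqueness can fail with a discount function of the form $1/(1+\alpha t)$.

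Compared with \cite{Qia26}, we remove (H3) for dissipative dynamics and show that it cannot be removed in general. That paper also allows time-dependent dynamics, control in the diffusion, and weights without a common discount function. We do not treat these, and Remark \ref{rem:D} shows that either of the last two can destroy uniqueness. Compared with \cite{MZ20}, the dissipation need not dominate anything, and conservative systems are included. We know of no earlier uniqueness theorem for time-inconsistent MFGs that allows arbitrary horizons and coupling strengths, outside explicitly solvable models.

Our method uses neither the multiperson approximation nor a decoupling field. We test the equilibrium condition against a function obtained by removing the discount kernel from the mean path through a Volterra equation. This gives a nonsymmetric bilinear form. The difficult part of the form accounts for each self's influence on the feedback actions of her successors, and it vanishes when the state cost is linear. We show that this part is a superposition of forms involving only the discount function, and we bound these by one convolution inequality. The Minty--Browder theorem then applies. The general plan of combining positivity of a Volterra operator with monotonicity of a nonlinearity is classical; see \cite{GLS90}.

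Section \ref{sec:math} gives the formulation and the main results. Section \ref{sec:resp} describes the equilibrium response of one agent. Section \ref{sec:coer} proves the coercivity estimate, and Section \ref{sec:exist} deduces well-posedness. Section \ref{sec:nec} proves the necessity of dissipativity.

\section{Mathematical Formulation and Main Results}\label{sec:math}
\subsection{Notation}
Let $H$ and $U$ be real separable Hilbert spaces. We write $\CL(H)$ and $\CL(U;H)$ for the spaces of bounded operators, $\bS^+(H)$ for the nonnegative self-adjoint ones, and $C_s$ for strongly continuous operator-valued functions. Integrals of operator-valued functions are taken in the weak sense. The inner product and norm of $L^2(0,T;U)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$.

Let $W$ be a real Brownian motion on a complete probability space. The augmented filtration $\FF=\{\CF_t\}$ is generated by $W$ and an independent $\sigma$-algebra $\CF_0$. We put $\EE_t=\EE[\,\cdot\,|\CF_t]$, and $\CU[t,T]$ is the space of square-integrable, progressively measurable, $U$-valued processes on $[t,T]$. Evolution equations are understood in the mild sense \cite{DZ92}.

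A \emph{forcing} is a pair $g=(g(\cdot),g_T)\in C([0,T];H)\times H$. For $z\in C([0,T];H)$, we set
\[
[g,z]:=\int_0^T\qv{g(s),z(s)}ds+\qv{g_T,z(T)}.
\]

\subsection{Mathematical Formulation}
Let $A$ generate a $C_0$-semigroup on $H$, and let $B\in\CL(U;H)$ and $C\in\CL(H)$. The state of an agent satisfies
\begin{equation}\label{see}
dX(s)=[AX(s)+Bu(s)]ds+CX(s)dW(s),\qquad X(t)=x\in L^2_{\CF_t}(\Omega;H).
\end{equation}
Given a forcing $g$, her cost at time $t$ is
\begin{equation}\label{cost}
\begin{aligned}
J^g(t,x;u)=\EE_t\Big[&\int_t^Th(s-t)\Big(\half|u(s)|^2+\half\qv{Q(s)X(s),X(s)}+\qv{g(s),X(s)}\Big)ds\\
&+h(T-t)\Big(\half\qv{FX(T),X(T)}+\qv{g_T,X(T)}\Big)\Big].
\end{aligned}
\end{equation}
A constant coercive control weight can be absorbed into the inner product of $U$. In the game, the forcing is generated by the path $z$ of the population mean:
\[
g=\bG(z):=\big(G(\cdot,z(\cdot)),\,G_T(z(T))\big).
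\]
Terms of the cost that depend only on the population do not affect equilibria and are omitted.

\begin{ass}\label{ass}
We use the following conditions.
\begin{itemize}
\item[\rm(A1)] The function $h:[0,T]\to[0,1]$ is continuous and nonincreasing with $h(0)=1$. Moreover, $Q\in C_s([0,T];\bS^+(H))$ and $F\in\bS^+(H)$.
\item[\rm(A2)] The maps $G:[0,T]\times H\to H$ and $G_T:H\to H$ are continuous, and for all $s,y,y'$,
\[
\qv{G(s,y)-G(s,y'),y-y'}\ge0,\qquad \qv{G_T(y)-G_T(y'),y-y'}\ge0.
\]
\item[\rm(A3)] There are a generator $\wdt A$ of a $C_0$-semigroup on $U$ and $\wdt C\in\CL(U)$ such that $e^{tA}B=Be^{t\wdt A}$ for $t\ge0$, $CB=B\wdt C$, and
\begin{equation}\label{diss}
2\qv{\wdt Av,v}+|\wdt Cv|^2\le0,\qquad v\in\CD(\wdt A).
\end{equation}
\end{itemize}
\end{ass}

\begin{rem}\label{rem:ass}
(i) Condition (A2) is the Lasry--Lions condition for \eqref{cost}. The running state cost in \cite{Qia26}, under a common discount function, has the form
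\begin{equation}\label{qian-cost}
\half\qv{Q_0(s)x,x}+\half\qv{\bar Q(s)(x-\bar S(s)z),x-\bar S(s)z}.
\end{equation}
It corresponds to $Q=Q_0+\bar Q$ and $G(s,z)=-\bar Q(s)\bar S(s)z$, and the terminal cost is similar. Hypothesis (H2) of \cite{Qia26} then implies (A2).

(ii) If $U=H$ and $B=I$, then (A3) says that $\EE|X(s)|^2$ does not increase when $u=0$. With $C=0$, examples are heat, Schr\"odinger, and age-structured transport equations with depreciation, controlled on the whole domain. For $C=0$ and general $B$, (A3) is equivalent to \eqref{intro-diss}; see Lemma \ref{lem:douglas}.

(iii) If $e^{rt}h(t)$ is nonincreasing on $[0,T]$, the right-hand side of \eqref{diss} may be replaced by $r|v|^2$ in Theorem \ref{thm:main}. Indeed, multiplying $X(s)$ and $u(s)$ by $e^{-rs/2}$ replaces $(A,h(t))$ by $(A-\frac r2I,e^{rt}h(t))$ and preserves (A2).
\end{rem}

\subsection{Main Results}
A \emph{strategy} is a pair $(\Theta,\Phi)\in C_s([0,T];\CL(H;U))\times C([0,T];U)$. It produces the state $\wdh X$ and the control $\wdh u=-\Theta\wdh X+\Phi$. For $u\in\CU[t,T]$, let $u^\e$ be the control that equals $u$ on $[t,t+\e)$ and follows the feedback $(\Theta,\Phi)$ afterward. As in \cite{Qia26}, an individual agent takes the path of the population mean as given.

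\begin{definition}\label{def:eq}
A strategy is an \emph{equilibrium response} to $g$ if, for all $t\in[0,T)$, $x\in L^2_{\CF_t}(\Omega;H)$, and $u\in\CU[t,T]$,
\begin{equation}\label{eq-J}
\liminf_{\e\to0^+}\frac{J^g(t,x;u^\e)-J^g(t,x;\wdh u)}{\e}\ge0,\qquad\PP\text{-a.s.}
\end{equation}
It is a \emph{closed-loop equilibrium} with initial mean $z_0\in H$ if it is an equilibrium response to $\bG(z)$, where $z=\EE\wdh X$ and $\wdh X$ starts at time $0$ with mean $z_0$.
\end{definition}

Under (A1), every forcing has exactly one equilibrium response; see Section \ref{sec:resp}. Our first result says that this response is monotone.

\begin{theorem}\label{thm:mono}
Suppose that {\rm(A1)} and {\rm(A3)} hold. For $j=1,2$, let $(\wdh X^j,\wdh u^j)$ be generated by the equilibrium response to a forcing $g^j$, with the same initial mean at time $0$. Put $z=\EE[\wdh X^1-\wdh X^2]$ and $\bar u=\EE[\wdh u^1-\wdh u^2]$. Then
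\begin{equation}\label{LL}
-[g^1-g^2,z]\ge\half\Big\{\int_0^T\big(|\bar u(s)|^2+\qv{Q(s)z(s),z(s)}\big)ds+\qv{Fz(T),z(T)}\Big\}.
\end{equation}
No constant larger than $1/2$ is valid for all such data.
\end{theorem}

If $h\equiv1$ and $C=0$, the two sides are equal when $1/2$ is replaced by $1$. This is the identity behind the Lasry--Lions theorem. The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Let $T>0$ and suppose that {\rm(A1)--(A3)} hold. Then, for every $z_0\in H$, there is exactly one closed-loop equilibrium in the sense of Definition \ref{def:eq}.
\end{theorem}

For the converse, let $C=0$. The \emph{extension} of $(A,B)$ is the system on $H\oplus\rr$, with controls in $U\oplus\rr$, given by
\begin{equation}\label{ext}
\dot X=AX+Bu,\qquad \dot X_0=u_0.
\end{equation}
A \emph{hyperbolic game} for \eqref{ext} is a game with any horizon $T>0$ and
\[
h(t)=\frac1{1+\alpha t},\qquad Q=F=0,\qquad G(s,z)=M(s)z+b(s),\qquad G_T=0,\qquad z_0=0,
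\]
where $\alpha>0$, $M\in C([0,T];\bS^+(H\oplus\rr))$, and $b\in C([0,T];H\oplus\rr)$.

\begin{theorem}\label{thm:nec}
Let $C=0$. With equilibria understood as in Definition \ref{def:eq}, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $e^{tA}BB^*e^{tA^*}\le BB^*$ for all $t\ge0$.
\item[\rm(ii)] For every horizon and initial mean, every game for \eqref{ext} satisfying {\rm(A1)} and {\rm(A2)} has exactly one closed-loop equilibrium.
\item[\rm(iii)] Every hyperbolic game for \eqref{ext} has at most one closed-loop equilibrium.
\item[\rm(iv)] Every hyperbolic game for \eqref{ext} has at least one closed-loop equilibrium.
\end{itemize}
\end{theorem}

Condition (i) is preserved by direct sums. Among classes of deterministic systems that contain $\dot x=u$ and are closed under direct sums, it therefore describes the largest one on which monotonicity implies well-posedness. It fails for $\dot x=ax+u$ with any $a>0$, for $\ddot x=u$, and for the heat equation controlled on a small subdomain. We do not claim that it is necessary without the additional coordinate.

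\section{The Equilibrium Response of One Agent}\label{sec:resp}
In this section we assume only (A1). The equations below are those of \cite{DL20,Qia26}, written in integral form, and Lemma \ref{lem:ric} is essentially contained in \cite{DL20}. We include proofs because we also need the necessity of the equations, and because $h$ may vanish.

Fix a strategy $(\Theta,\Phi)$. Let $Y^{t,x}$ solve
\[
dY=(A-B\Theta)Yds+CYdW,\qquad Y(t)=x,
\]
and let $\Psi(s,t)$ be the evolution operator of $A-B\Theta$, so that $\EE Y^{t,x}(s)=\Psi(s,t)x$. For $N\in\CL(H)$ and $t\le s$, define $\CT_{t,s}N$ by
\[
\qv{(\CT_{t,s}N)x,y}=\EE\qv{NY^{t,x}(s),Y^{t,y}(s)},\qquad x,y\in H.
\]
These maps preserve order and satisfy $\CT_{t,r}\CT_{r,s}=\CT_{t,s}$. Iterating the mild equation for $Y$ and using the It\^o isometry, we get
\[
\CT_{t,s}N=\sum_{n\ge0}\int_{t<\rho_1<\dots<\rho_n<s}L_n^*NL_n\,d\rho_1\cdots d\rho_n,\qquad L_n=\Psi(s,\rho_n)C\cdots C\Psi(\rho_1,t),
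\]
with $L_0=\Psi(s,t)$. Separating the variable $\rho_1$ gives the mild Lyapunov equation
\begin{equation}\label{lyap}
\CT_{t,s}N=\Psi(s,t)^*N\Psi(s,t)+\int_t^s\Psi(\rho,t)^*C^*(\CT_{\rho,s}N)C\,\Psi(\rho,t)d\rho.
\end{equation}

Let $\lambda$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Put $N(s)=Q(s)+\Theta(s)^*\Theta(s)$ for $s<T$ and $N(T)=F$. For $t\le s\le T$, define
\begin{align}
\Ga(s,t)&=\int_{[s,T]}h(r-t)\,\CT_{s,r}N(r)\,\lambda(dr),\label{Ga}\\
\ga(s,t)&=h(T-t)\Psi(T,s)^*g_T\notag\\
&\quad+\int_s^T\Psi(r,s)^*\big[\Ga(r,t)B\Phi(r)+h(r-t)\big(g(r)-\Theta(r)^*\Phi(r)\big)\big]dr.\label{ga}
\end{align}
These functions are bounded and weakly continuous. If $\omega$ is the modulus of continuity of $h$, then
\begin{equation}\label{mod}
|\Ga(s,t)-\Ga(s,s)|+|\ga(s,t)-\ga(s,s)|\le c\,\omega(s-t).
\end{equation}

\begin{lem}\label{lem:foc}
A strategy is an equilibrium response to $g$ if and only if
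\begin{equation}\label{foc}
\Theta(t)=B^*\Ga(t,t),\qquad\Phi(t)=-B^*\ga(t,t),\qquad t\in[0,T].
\end{equation}
\end{lem}
\begin{proof}
Let $X$ be the state under $u^\e$, and write $u^\e=-\Theta X+\Phi+v$. Then $v=0$ after $t+\e$. For $s\geq t$, let $X_s$ be the state obtained by switching $v$ off at time $s$. Thus $X_t=\wdh X$ and $X_r(r)=X(r)$. By linearity, for $t\le s\le r$,
\begin{equation}\label{duh}
X_s(r)=\wdh X(r)+\int_t^sY^{\rho,Bv(\rho)}(r)d\rho=Y^{s,X(s)}(r)+\int_s^rY^{\rho,B\Phi(\rho)}(r)d\rho.
\end{equation}
The undiscounted running cost at time $r$ is $\ell(r,X)+\qv{\Phi-\Theta X,v}+\half|v|^2$, where
\[
\ell(r,y)=\half\qv{N(r)y,y}+\qv{g(r)-\Theta(r)^*\Phi(r),y}+\half|\Phi(r)|^2.
\]
The first equality in \eqref{duh} gives
\[
\ell(r,X(r))-\ell(r,\wdh X(r))=\int_t^r\qv{\nabla\ell(r,X_s(r)),Y^{s,Bv(s)}(r)}ds,
\]
and likewise for the terminal cost. Insert the second equality in \eqref{duh}, and use
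\[
\EE_s\qv{NY^{\rho,a}(r),Y^{s,b}(r)}=\qv{(\CT_{\rho,r}N)a,\Psi(\rho,s)b}
\]
for $s\le\rho\le r$ and $\CF_s$-measurable $a,b$. By Fubini's theorem,
\begin{equation}\label{spike}
J^g(t,x;u^\e)-J^g(t,x;\wdh u)=\EE_t\int_t^{t+\e}\Big[\half h(s-t)|v(s)|^2+\qv{\kappa(s),v(s)}\Big]ds,
\end{equation}
where
\[
\kappa(s)=[B^*\Ga(s,t)-h(s-t)\Theta(s)]X(s)+B^*\ga(s,t)+h(s-t)\Phi(s).
\]

If \eqref{foc} holds, then \eqref{mod} gives $|\kappa(s)|\le c\,\omega(\e)(1+|X(s)|)$. For small $\e$, the integrand in \eqref{spike} is at least $-|\kappa(s)|^2$, and \eqref{eq-J} follows.

Conversely, take a deterministic $x$ and a constant control $u$. The quotient in \eqref{eq-J} tends to $\half|v(t)|^2+\qv{\kappa(t),v(t)}$, where $v(t)\in U$ is arbitrary. Hence $\kappa(t)=0$ for every $x$. This is \eqref{foc} for $t<T$, and the case $t=T$ follows by continuity.
\end{proof}

\begin{lem}\label{lem:ric}
The first equation in \eqref{foc} has a unique solution $\Theta$. It has the form $\Theta=B^*P$, where $P(t):=\Ga(t,t)$ belongs to $C_s([0,T];\bS^+(H))$. If $\CT^0$ corresponds to the zero feedback, then
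\begin{equation}\label{P-bound}
P(t)\le\CT^0_{t,T}F+\int_t^T\CT^0_{t,s}Q(s)ds.
\end{equation}
\end{lem}
\begin{proof}
For $\Theta,\Theta'$ in a bounded set, Gronwall's inequality gives
\[
|\Ga(t,t)-\Ga'(t,t)|\le c\int_t^T|\Theta(s)-\Theta'(s)|ds.
\]
This proves uniqueness. Suppose that $P$ has been constructed on $[r,T]$, starting with $r=T$ and $P(T)=F$. For $t\le r$, the equation reads
\[
P(t)=\CT_{t,r}\Ga(r,t)+\int_t^rh(s-t)\CT_{t,s}N(s)ds,\qquad\Theta=B^*P.
\]
Here $\Ga(r,t)$ is already known, and $0\le\Ga(r,t)\le P(r)$ because $h$ is nonincreasing. The right-hand side is a contraction on a ball of $C_s([r-\dl,r];\bS^+(H))$, where $\dl>0$ depends only on the data and on a bound for $|P(r)|$. It remains to prove \eqref{P-bound} on any compact interval of existence.

Variation of constants in the Lyapunov equation gives, for $t\le r$,
\[
P(t)=\CT^0_{t,r}\Ga(r,t)+\int_t^r\CT^0_{t,s}\big[h(s-t)N(s)-\Ga(s,t)B\Theta(s)-\Theta(s)^*B^*\Ga(s,t)\big]ds.
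\]
By \eqref{mod} and $PB\Theta=\Theta^*\Theta$, the bracket is at most $Q(s)+c\,\omega(r-t)I$. Therefore
\[
P(t)\le\CT^0_{t,r}P(r)+\int_t^r\CT^0_{t,s}[Q(s)+c\,\omega(r-t)I]ds.
\]
Iterating along partitions of $[t,T]$ whose mesh tends to zero proves \eqref{P-bound}.
\end{proof}

From now on, $\Theta$ is this solution. It does not depend on $g$. For $\phi\in L^2(0,T;U)$, define
\begin{align*}
(\CV\phi)(t)&=\int_t^TB^*\Psi(s,t)^*[\Ga(s,t)-h(s-t)P(s)]B\phi(s)ds,\\
(\CZ\phi)(s)&=\int_0^s\Psi(s,t)B\phi(t)dt.
\end{align*}
By \eqref{ga}, the second equation in \eqref{foc} is
\begin{equation}\label{volt}
\Phi(t)+(\CV\Phi)(t)=-B^*\Big[\int_t^Th(s-t)\Psi(s,t)^*g(s)ds+h(T-t)\Psi(T,t)^*g_T\Big].
\end{equation}
This is a linear Volterra equation with a bounded, strongly continuous kernel. It has a unique solution in $L^2(0,T;U)$, and that solution is continuous. The resulting mean is
\begin{equation}\label{mean}
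\EE\wdh X(s)=\Psi(s,0)z_0+(\CZ\Phi)(s).
\end{equation}

\section{The Coercivity Estimate}\label{sec:coer}
Throughout this section, (A1) and (A3) hold.

\subsection{Two Convolution Inequalities}
Write $(h*x)(s)=\int_0^sh(s-t)x(t)dt$ and $h_1(s)=\int_0^sh(t)dt$. The first lemma is the core of the argument. Its proof is a Schur test in which the row and column sums partly cancel.

\begin{lem}\label{lem:conv}
Let $s\le T$, let $x\in L^2(0,s;H)$, and put $w=h*x$. Then
\begin{equation}\label{conv}
2\int_0^sh(s-t)\qv{w(t),x(t)}dt\le|w(s)|^2+\int_0^s(h*h)(s-t)|x(t)|^2dt.
\end{equation}
\end{lem}
\begin{proof}
Expanding both terms, we have
\[
2\int_0^sh(s-r)\qv{w(r),x(r)}dr-|w(s)|^2=2\iint_{0<t<r<s}j(t,r)\qv{x(t),x(r)}dt\,dr,
\]
where $j(t,r)=h(s-r)[h(r-t)-h(s-t)]\ge0$. Use $2\qv{x(t),x(r)}\le|x(t)|^2+|x(r)|^2$. The resulting coefficient of $|x(t)|^2$ is the sum of
\begin{align*}
\int_t^sj(t,r)dr&=(h*h)(s-t)-h(s-t)h_1(s-t),\\
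\int_0^tj(r,t)dr&=h(s-t)\big[h_1(t)-h_1(s)+h_1(s-t)\big].
\end{align*}
Since $h_1(t)\le h_1(s)$, this sum is at most $(h*h)(s-t)$.
\end{proof}

To handle the noise, we need a version with two terminal times.

\begin{lem}\label{lem:conv2}
Let $0\le\rho\le s\le T$, let $x\in L^2(0,\rho;H)$, and put $w=h*x$. Then
\begin{align*}
\int_0^\rho h(s-t)\qv{w(\rho)-w(t),x(t)}dt\ge{}&\half|w(\rho)|^2-\half\int_0^\rho|x(t)|^2\int_t^\rho h(s-r)h(r-t)dr\,dt\\
&-h_1(s-\rho)\int_0^\rho h(\rho-t)|x(t)|^2dt.
\end{align*}
\end{lem}
\begin{proof}
Extend $x$ by zero to $[0,s]$. By Lemma \ref{lem:conv}, the left-hand side is at least
\[
\half|w(\rho)|^2-\half|w(\rho)-w(s)|^2-\half\int_0^\rho(h*h)(s-t)|x(t)|^2dt.
\]
For $t\le\rho$, the monotonicity of $h$ gives
\[
(h*h)(s-t)\le\int_t^\rho h(s-r)h(r-t)dr+h_1(s-\rho)h(\rho-t).
\]
The function $h(\rho-t)-h(s-t)$ lies between $0$ and $h(\rho-t)$. Its integral over $[0,\rho]$ is $h_1(\rho)-h_1(s)+h_1(s-\rho)\le h_1(s-\rho)$. By the Cauchy--Schwarz inequality,
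\[
|w(\rho)-w(s)|^2\le h_1(s-\rho)\int_0^\rho h(\rho-t)|x(t)|^2dt.
\]
Combining the three estimates proves the lemma.
\end{proof}

\subsection{A Variational Form of the Response}
Put $\wdt P=B^*PB$. Let $\wdt Y$, $\wdt\Psi$, and $\wdt\CT$ be the objects of Section \ref{sec:resp} for the system $(\wdt A,I,\wdt C)$ on $U$ with feedback operator $\wdt P$. By (A3) and $\Theta B=\wdt P$, the process $B\wdt Y^{t,v}$ solves the mild equation of $Y^{t,Bv}$. The two processes are therefore equal, and
\begin{equation}\label{inter}
\Psi(s,t)B=B\wdt\Psi(s,t),\qquad B^*(\CT_{t,s}N)B=\wdt\CT_{t,s}(B^*NB).
\end{equation}
Inequality \eqref{diss} enters only through the next lemma.

\begin{lem}\label{lem:energy}
For $v\in U$ and $y(r)=\wdt\Psi(r,t)v$, we have
\begin{equation}\label{en1}
|y(s)|^2+\int_t^s\big(2\qv{\wdt P(r)y(r),y(r)}+|\wdt Cy(r)|^2\big)dr\le|v|^2.
\end{equation}
Moreover,
\begin{equation}\label{en2}
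\Sigma(t):=\int_t^T\wdt\CT_{t,r}\wdt P(r)dr\le\half I.
\end{equation}
\end{lem}
\begin{proof}
The generator $A'=\wdt A+\half\wdt C^*\wdt C$ is dissipative, and $\dot y=(A'-\half\wdt C^*\wdt C-\wdt P)y$. The Yosida approximations of $A'$ are bounded and dissipative. For them, \eqref{en1} follows by differentiating $|y|^2$, and it passes to the limit.

By \eqref{lyap}, $\Sigma$ is the unique bounded solution of
\[
\Sigma(t)=\int_t^T\wdt\Psi(r,t)^*\big[\wdt P(r)+\wdt C^*\Sigma(r)\wdt C\big]\wdt\Psi(r,t)dr.
\]
By \eqref{en1}, the right-hand side preserves the condition $0\le\Sigma\le\half I$. Picard iteration from zero proves \eqref{en2}.
\end{proof}

Let $k$ be the measure on $[0,T]$ with $k([0,\tau])=1-h(\tau)$. It has no atoms, and its mass is at most one. On $L^2(0,T;U)$, define
\[
(\CK\xi)(s)=\int_{[0,s]}\wdt\Psi(s,s-\tau)\xi(s-\tau)\,k(d\tau).
\]
Since $|\wdt\Psi|\le1$, the norm of $\CK$ for the equivalent norm $\|e^{-s}\xi(s)\|$ is at most $\int e^{-\tau}k(d\tau)<1$. Hence $I-\CK$ is invertible. Fubini's theorem and \eqref{inter} give
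\begin{equation}\label{deconv}
\big(\CZ(I-\CK)\xi\big)(s)=\int_0^sh(s-t)\Psi(s,t)B\xi(t)dt.
\end{equation}
Define the bounded bilinear form
\[
\fa(\phi,\psi):=\big((I+\CV)\phi,(I-\CK)^{-1}\psi\big).
\]
Test \eqref{volt} against $\xi=(I-\CK)^{-1}\psi$ and use \eqref{deconv}. We find that \eqref{volt} is equivalent to
\begin{equation}\label{var}
\fa(\Phi,\psi)+[g,\CZ\psi]=0\qquad\text{for all }\psi\in L^2(0,T;U).
\end{equation}

\subsection{Coercivity of the Form}
\begin{prop}\label{prop:coer}
Let $\phi\in L^2(0,T;U)$ and $z=\CZ\phi$. Then
\begin{equation}\label{coer}
\fa(\phi,\phi)\ge\half\Big\{\|\phi-\Theta z\|^2+\int_0^T\qv{Q(s)z(s),z(s)}ds+\qv{Fz(T),z(T)}\Big\}.
\end{equation}
In particular, $\fa(\phi,\phi)\ge c\|\phi\|^2$ for some $c>0$.
\end{prop}
\begin{proof}
\textbf{Step 1 (Reduction)}. By \eqref{inter}, $B^*\Ga B$ satisfies \eqref{Ga} for the data $(\wdt A,I,\wdt C,B^*QB,B^*FB)$ and the feedback operator $\wdt P$, which is its value on the diagonal. Both sides of \eqref{coer} are unchanged on passing to these data. We may therefore assume $U=H$, $B=I$, and $\Theta=P$, and we drop the tildes.

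Put $\xi=(I-\CK)^{-1}\phi$ and $y(s,t)=\Psi(s,t)\xi(t)$. By \eqref{deconv}, $z$ has the two representations
\begin{equation}\label{two-z}
z(s)=\int_0^s\Psi(s,t)\phi(t)dt=\int_0^sh(s-t)y(s,t)dt.
\end{equation}
The definition of $\CV$ then gives
\begin{equation}\label{split}
\fa(\phi,\phi)=(\phi,\xi)-(\phi,Pz)+\I,\qquad \I:=\iint_{0<t<r<T}\qv{\Ga(r,t)\phi(r),y(r,t)}dt\,dr.
\end{equation}
We shall use the nonnegative quantities
\begin{align*}
\CD_P&:=\iint_{0<t<r<T}h(r-t)\qv{P(r)y(r,t),y(r,t)}dt\,dr,\\
\CD_C&:=\iint_{0<t<r<T}h(r-t)|Cy(r,t)|^2dt\,dr.
\end{align*}

\noindent\textbf{Step 2 (The term $(\phi,\xi)$)}. Since $\CK\xi=\xi-\phi$,
\[
2(\phi,\xi)=\|\phi\|^2+\|\xi\|^2-\|\CK\xi\|^2.
\]
Let $k_t$ be the restriction of $k$ to $[0,T-t]$ plus the mass $h(T-t)$ at $T-t$. It is a probability measure, and $k_t([\tau,T-t])=h(\tau)$. By the Cauchy--Schwarz inequality and \eqref{en1},
\[
\|\CK\xi\|^2\le\int_0^T\int_{[0,T-t]}|y(t+\tau,t)|^2k_t(d\tau)\,dt\le\|\xi\|^2-2\CD_P-\CD_C.
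\]
Consequently,
\begin{equation}\label{step2}
(\phi,\xi)\ge\half\|\phi\|^2+\CD_P+\half\CD_C.
\end{equation}

\noindent\textbf{Step 3 (Decomposition of $\I$)}. On $\{0\le\rho\le s\le T\}$, consider the finite measure
\[
\mu(d\rho,ds)=\big[\dl_s(d\rho)+\mathbf 1_{\{\rho<s\}}d\rho\big]\lambda(ds).
\]
Define nonnegative operators by $N_{s,s}=N(s)$ and $N_{\rho,s}=C^*(\CT_{\rho,s}N(s))C$ for $\rho<s$. By \eqref{lyap} and \eqref{Ga},
\begin{equation}\label{Ga-mu}
\Ga(r,t)=\int_{\{\rho\ge r\}}h(s-t)\,\Psi(\rho,r)^*N_{\rho,s}\Psi(\rho,r)\,\mu(d\rho,ds).
\end{equation}
For fixed $(\rho,s)$ and $t\in[0,\rho]$, put
\[
x_{\rho,s}(t)=N_{\rho,s}^{1/2}y(\rho,t),\qquad w_{\rho,s}=h*x_{\rho,s}.
\]
The second representation in \eqref{two-z} gives $w_{\rho,s}(t)=N_{\rho,s}^{1/2}\Psi(\rho,t)z(t)$. The first one then gives
\[
w_{\rho,s}(\rho)-w_{\rho,s}(t)=\int_t^\rho N_{\rho,s}^{1/2}\Psi(\rho,r)\phi(r)dr.
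\]
Insert \eqref{Ga-mu} into $\I$, and into $\CD_P$ through $P(r)=\Ga(r,r)$. Since $\Psi(\rho,r)y(r,t)=y(\rho,t)$, Fubini's theorem yields
\begin{align*}
\I&=\int\Big[\int_0^\rho h(s-t)\qv{w_{\rho,s}(\rho)-w_{\rho,s}(t),x_{\rho,s}(t)}dt\Big]\mu(d\rho,ds),\\
\CD_P&=\int\Big[\int_0^\rho|x_{\rho,s}(t)|^2\int_t^\rho h(s-r)h(r-t)dr\,dt\Big]\mu(d\rho,ds).
\end{align*}

\noindent\textbf{Step 4 (Estimate of $\I$)}. Apply Lemma \ref{lem:conv2} for each $(\rho,s)$. Keep the nonnegative term $\half|w_{\rho,s}(\rho)|^2$ only on the diagonal $\rho=s$. The last term of that lemma vanishes on the diagonal. We obtain
\[
\I\ge\half\int_{[0,T]}\qv{N(s)z(s),z(s)}\lambda(ds)-\half\CD_P-\iint_{0<t<\rho<T}h(\rho-t)\qv{\Sigma_1(\rho)Cy(\rho,t),Cy(\rho,t)}dt\,d\rho,
\]
where
\[
\Sigma_1(\rho)=\int_{[\rho,T]}h_1(s-\rho)\,\CT_{\rho,s}N(s)\,\lambda(ds).
\]
Write $h_1(s-\rho)=\int_\rho^sh(s-r)dr$ and $\CT_{\rho,s}=\CT_{\rho,r}\CT_{r,s}$. By \eqref{Ga} and \eqref{en2},
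\[
\Sigma_1(\rho)=\int_\rho^T\CT_{\rho,r}P(r)dr\le\half I.
\]
Since $N(s)=Q(s)+P(s)^2$ for $s<T$, it follows that
\begin{equation}\label{step4}
\I\ge\half\|Pz\|^2+\half\int_0^T\qv{Qz,z}ds+\half\qv{Fz(T),z(T)}-\half\CD_P-\half\CD_C.
\end{equation}

\noindent\textbf{Step 5 (Conclusion)}. Substitute \eqref{step2} and \eqref{step4} into \eqref{split}. The terms in $\CD_C$ cancel, the remaining term $\half\CD_P$ is nonnegative, and
\[
\half\|\phi\|^2-(\phi,Pz)+\half\|Pz\|^2=\half\|\phi-Pz\|^2.
\]
This proves \eqref{coer}. Returning to the original data, put $\bar u=\phi-\Theta z$. Then $z(s)=\int_0^se^{(s-t)A}B\bar u(t)dt$, so $\|\phi\|=\|\bar u+\Theta z\|\le c\|\bar u\|$. The last assertion follows.
\end{proof}

\section{Existence and Uniqueness of the Equilibrium}\label{sec:exist}
\begin{proof}[Proof of Theorem \ref{thm:mono}]
Let $\phi=\Phi^1-\Phi^2$. By \eqref{mean}, $z=\CZ\phi$ and $\bar u=\phi-\Theta z$. Equation \eqref{var} gives $-[g^1-g^2,z]=\fa(\phi,\phi)$, so \eqref{LL} follows from Proposition \ref{prop:coer}.

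For optimality, take $H=U=\rr$, $B=1$, $A=C=Q=F=0$, and an integer $T\geq2$. Let $g^1-g^2=(-\pi\cos\pi s,0)$. By \eqref{volt},
\[
\bar u(t)=\pi\int_t^Th(s-t)\cos\pi s\,ds,\qquad -[g^1-g^2,z]=-\int_0^T\bar u(t)\sin\pi t\,dt.
\]
Let $h$ tend to $\mathbf 1_{[0,1]}$ in $L^1$. Then $\bar u$ tends uniformly to $-2\sin\pi t$ on $[0,T-1]$ and to $-\sin\pi t$ on $[T-1,T]$. The ratio $-[g^1-g^2,z]/\|\bar u\|^2$ tends to $(2T-1)/(4T-3)$, which tends to $1/2$ as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $z^0=\Psi(\cdot,0)z_0$, and define $\CM:L^2(0,T;U)\to L^2(0,T;U)$ by
\begin{equation}\label{def-M}
(\CM\phi,\psi)=\fa(\phi,\psi)+[\bG(z^0+\CZ\phi),\CZ\psi].
\end{equation}
Any zero of $\CM$ solves \eqref{volt} with a continuous forcing, and is therefore continuous. By Lemmas \ref{lem:foc} and \ref{lem:ric}, \eqref{mean}, and \eqref{var}, the closed-loop equilibria are exactly the pairs $(B^*P,\Phi)$ with $\CM\Phi=0$.

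If $\phi_n\to\phi$ in $L^2$, then $z^0+\CZ\phi_n\to z^0+\CZ\phi$ uniformly. These paths lie in one compact subset of $H$, so the corresponding forcings converge uniformly. Hence $\CM$ is continuous. By (A2) and Proposition \ref{prop:coer},
\[
(\CM\phi-\CM\phi',\phi-\phi')\ge\fa(\phi-\phi',\phi-\phi')\ge c\|\phi-\phi'\|^2.
\]
The Minty--Browder theorem \cite{Min62,Bro63} states that a continuous, strongly monotone map of a real Hilbert space into itself is bijective. Thus $\CM$ has exactly one zero.
\end{proof}

\begin{rem}
(i) The equilibrium is stable uniformly in $T$ and $h$. Suppose that $Q(s)\geq qI$ and $F\ge qI$ with $q>0$. Let $z,z'$ be the equilibrium means for two couplings $\bG,\bG'$ satisfying (A2), with the same initial mean. By (A2),
\[
-[\bG(z)-\bG'(z'),z-z']\le-[\bG(z')-\bG'(z'),z-z'].
\]
Hence \eqref{LL} gives $|z-z'|_\lambda\le2q^{-1}|\bG(z')-\bG'(z')|_\lambda$, where $|\cdot|_\lambda$ is the norm of $L^2(\lambda;H)=L^2(0,T;H)\times H$.

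(ii) The agents need not share a discount function. Consider finitely many types with population shares $p_i>0$, each with its own data satisfying (A1) and (A3). Suppose that the coupling satisfies (A2) on $\bigoplus_iH_i$, with the inner product $\sum_ip_i\qv{\cdot,\cdot}_{H_i}$. The preceding proof, applied to the form $\sum_ip_i\fa_i$, gives a unique equilibrium.
\end{rem}

Because Proposition \ref{prop:coer} holds path by path, it also covers additive common noise. Add $\sigma_0dW^0(s)$ to \eqref{see}, where $\sigma_0\in H$ and $W^0$ is a real Brownian motion independent of $W$ and $\CF_0$. Let $\FF^0$ be its augmented filtration, and enlarge $\FF$ accordingly. The operator $\Theta$ remains deterministic. The processes $\Phi$ and $g(\cdot)$ are now $\FF^0$-adapted and mean-square continuous, and $g_T\in L^2_{\CF^0_T}(\Omega;H)$. In Definition \ref{def:eq}, replace $J^g$ by $\EE J^g$ and put $z(s)=\EE[\wdh X(s)|\CF^0_s]$.

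\begin{prop}
Suppose that {\rm(A1)--(A3)} hold and that $|G(s,y)|+|G_T(y)|\le c(1+|y|)$. Then the game with common noise has exactly one closed-loop equilibrium for each initial mean.
\end{prop}
\begin{proof}
The last expression in \eqref{duh} acquires a term $V(r)$, where
\[
dV=(A-B\Theta)Vdr+CVdW+\sigma_0dW^0,\qquad V(s)=0.
\]
Changing the sign of the increments of $W^0$ after time $s$ changes the sign of $V$ and leaves $Y^{s,Bv(s)}$ unchanged. So $V$ does not contribute to the expected cost difference. Treat the other terms as in Lemma \ref{lem:foc}, conditioning first on $\CF_s$ and the whole path of $W^0$. Then \eqref{spike} holds in expectation, with $\ga(s,t)$ replaced by $\EE[\ga(s,t)|\CF^0_s]$. The rest of that proof applies, with $\CF_t$-measurable constant controls in the converse part. Hence the equilibrium responses are given by $\Theta=B^*P$ and the conditional expectation of \eqref{volt} given $\CF^0_t$. Any square-integrable adapted solution of this equation has a mean-square continuous version, because $\FF^0$ is a Brownian filtration.

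Both $I-\CK$ and its inverse, a Neumann series, preserve adaptedness. The conditional equation is therefore equivalent to
\[
\EE\,\fa(\Phi,\psi)+\EE[g,\CZ\psi]=0\qquad\text{for all }\psi\in L^2_{\FF^0}(0,T;U).
\]
The conditional mean is $z^0+\CZ\Phi$, where $z^0(s)=\Psi(s,0)z_0+\int_0^s\Psi(s,r)\sigma_0dW^0(r)$. The expectation of \eqref{def-M} defines a map of $L^2_{\FF^0}(0,T;U)$ into itself. It is continuous by the continuity and linear growth of $G$ and $G_T$, and it is strongly monotone as before. It thus has exactly one zero.
\end{proof}

\section{Necessity of Dissipativity}\label{sec:nec}
In this section $C=0$. We first identify (A3), by the factorization argument of Douglas \cite{Dou66}.

\begin{lem}\label{lem:douglas}
Condition {\rm(A3)} holds if and only if $|B^*e^{tA^*}x|\le|B^*x|$ for all $t\ge0$ and $x\in H$, that is, if and only if \eqref{intro-diss} holds.
\end{lem}
\begin{proof}
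Under (A3), $e^{t\wdt A}$ is a contraction and $B^*e^{tA^*}=e^{t\wdt A^*}B^*$. Conversely, if the inequality holds, then $S(t)B^*x:=B^*e^{tA^*}x$ defines a strongly continuous contraction semigroup on the closure of the range of $B^*$. Extend it by the identity on $\ker B$. Then (A3) holds with $e^{t\wdt A}=S(t)^*$ and $\wdt C=0$.
\end{proof}

When \eqref{intro-diss} fails, we construct a forcing $g$ whose response $z$ satisfies $\qv{g(s),z(s)}>0$ wherever $g(s)\ne0$. Such a forcing is produced from $z$ by a monotone coupling. The failure of \eqref{intro-diss} first gives this sign only after integration in time. The additional coordinate then spreads the surplus over time.

It is convenient to shift the time interval to $[-T,0]$. Let $h^\alpha(t)=1/(1+\alpha t)$. For continuous real functions $n$ and $a$, put
\[
(\CR_na)(s)=-\int_{-T}^sn(t)\int_t^0h^\alpha(r-t)a(r)dr\,dt,\qquad s\in[-T,0].
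\]

\begin{lem}\label{lem:scalar}
Let $\tau>0$, and let $n_\alpha:(-\infty,0]\to[0,\infty)$ be continuous for each $\alpha>0$. Suppose that $n_\alpha\to n$ uniformly on $[-\tau,0]$ as $\alpha\to\infty$, and that $n(-\tau)>n(0)$. Then there are $\alpha,T,c>0$ and continuous functions $a,a_0,\chi$ on $[-T,0]$, with $\chi\ge0$ and $\chi\not\equiv0$, such that
\begin{equation}\label{pointwise}
|a|+|a_0|\le c\chi,\qquad a\,\CR_{n_\alpha}a+a_0\,\CR_1a_0\ge\chi.
\end{equation}
\end{lem}
\begin{proof}
\textbf{Step 1 (Choice of $\alpha$ and $T$)}. Take $\zeta\in C^1_c(-\tau,0)$ that increases from $0$ to $1$ near $-\tau$, stays equal to $1$, and decreases to $0$ near $0$. Extend it by zero. If the transitions are close enough to the endpoints, then $\int n\zeta\zeta'$ is close to $\half(n(-\tau)-n(0))$ and hence positive. Put $a_1=-\zeta'$. On $[-\tau,0]$, define
\[
b_\alpha(t)=\int_0^\tau h^\alpha(r)a_1(t+r)dr,\qquad\psi_1(s)=-a_1(s)\int_{-\tau}^sn_\alpha(t)b_\alpha(t)dt.
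\]
Let $c_\alpha=\int_0^\tau h^\alpha=\alpha^{-1}\log(1+\alpha\tau)$. The probability densities $h^\alpha/c_\alpha$ on $[0,\tau]$ concentrate at $0$ as $\alpha\to\infty$. Thus $b_\alpha/c_\alpha\to a_1$ uniformly, and
\[
\frac1{c_\alpha}\int_{-\tau}^0\psi_1=-\frac1{c_\alpha}\int_{-\tau}^0n_\alpha b_\alpha\zeta\longrightarrow\int_{-\tau}^0n\zeta\zeta'>0.
\]
Fix $\alpha$ such that $p:=\int\psi_1>0$ and $n_\alpha(-\tau)>0$, and write $h=h^\alpha$. Put
\[
L=p+\int|\psi_1|,\qquad d=\tau+2,\qquad\dl=\frac{p}{4(L+d)}<1.
\]
These numbers do not depend on $T$. Since $h_1(T)\to\infty$, we can fix $T>d$ such that
\begin{equation}\label{T-large}
\frac{16Ld}{p\,h_1(T)}\le\frac\dl4.
\end{equation}

\noindent\textbf{Step 2 (Construction of $a$)}. Let $\beta_\e\ge0$ be continuous, with integral one and support in $[-\tau-\e,-\tau]$. As $\e\to0$,
\[
(\CR_{n_\alpha}\beta_\e)(-\tau)\longrightarrow-\int_{-T}^{-\tau}n_\alpha(t)h(-\tau-t)dt<0.
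\]
Hence there are numbers $\theta_\e$, bounded as $\e\to0$, such that $a=a_1+\theta_\e\beta_\e$ satisfies $(\CR_{n_\alpha}a)(-\tau)=0$. Put $\psi=a\,\CR_{n_\alpha}a$. Then $\psi=\psi_1$ on $[-\tau,0]$. The functions $\CR_{n_\alpha}a$ are Lipschitz uniformly in $\e$, so $\int_{-T}^{-\tau}|\psi|=O(\e)$. Fix $\e<1$ so small that this integral is at most $p/2$. Then $a$ and $\psi$ vanish outside $[-\tau-1,0]$, and
\[
\int\psi\ge\frac p2,\qquad\int|\psi|\le L.
\]

\noindent\textbf{Step 3 (Construction of $a_0$)}. Choose a continuous function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[-\tau-1,0]$ and vanishes outside $[-d,0]$. Put
\[
f=-\psi+\dl(|\psi|+\chi_0),\qquad m=-\int f.
\]
Then $m\ge p/4$ and $\int|f|\le2L$. For $s\in[-d,0]$,
\[
(\CR_1f)(s)=-\int_{-d}^0f(r)\int_{-T}^{s\wedge r}h(r-t)dt\,dr.
\]
The inner integral differs from $h_1(T)$ by at most $2d$. Hence $|(\CR_1f)(s)-mh_1(T)|\le4Ld$. Let $a_0=f/\sqrt{mh_1(T)}$. By \eqref{T-large}, $a_0\CR_1a_0\ge f-\frac\dl4|f|$ everywhere. Since $|f|\le2|\psi|+\chi_0$,
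\[
\psi+a_0\CR_1a_0\ge\dl(|\psi|+\chi_0)-\frac\dl4(2|\psi|+\chi_0)\ge\frac\dl2\chi_0.
\]
Take $\chi=\frac\dl2\chi_0$. The first inequality in \eqref{pointwise} holds because $\chi_0=1$ on the supports of $a$ and $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
If (i) holds, it also holds for the extension. Lemma \ref{lem:douglas} and Theorem \ref{thm:main} then give (ii), which implies (iii) and (iv). Suppose now that (i) fails. We show that (iii) and (iv) both fail.
\smallskip

\noindent\textbf{Step 1 (Nonuniqueness)}. Choose $x\in H$ and $\tau>0$ with $|B^*e^{\tau A^*}x|>|B^*x|$. Apply Lemma \ref{lem:scalar} to $n_\alpha(t)=n(t)=|B^*e^{-tA^*}x|^2$, $t\le0$, and set
\[
g(s)=\big(a(s)e^{-sA^*}x,\ a_0(s)\big),\qquad g_T=0.
\]
Since $Q=F=0$, we have $P=0$ and $\Ga=0$. By \eqref{volt}, the response to $g$ is $(0,\Phi)$, where
\[
\Phi(t)=-\Big(B^*e^{-tA^*}x\int_t^0h(r-t)a(r)dr,\ \int_t^0h(r-t)a_0(r)dr\Big).
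\]
Let $z$ be the resulting mean, with $z(-T)=0$. By \eqref{mean} and \eqref{pointwise},
\begin{equation}\label{gz}
\qv{g,z}=a\,\CR_na+a_0\,\CR_1a_0\ge\chi,\qquad|g|\le c\chi.
\end{equation}
Define
\begin{equation}\label{def-Mat}
M(s)y=\frac{\qv{g(s),y}}{\qv{g(s),z(s)}}\,g(s)\quad\text{if }\chi(s)>0,\qquad M(s)=0\quad\text{otherwise}.
\end{equation}
Then $M(s)$ is self-adjoint and nonnegative, and $|M(s)|\le c^2\chi(s)$. Hence $M$ is continuous in norm. Moreover, $Mz=g$ everywhere. By linearity, $(0,\theta\Phi)$ is an equilibrium of the hyperbolic game with $b=0$ for every $\theta\in\rr$. These equilibria are distinct, because $z\not\equiv0$ by \eqref{gz}.
\smallskip

\noindent\textbf{Step 2 (Nonexistence)}. Let $\CS$ send a running forcing to the mean of its response, with zero initial mean and zero terminal forcing. It extends to a bounded linear map from $\mathcal H:=L^2(-T,0;H\oplus\rr)$ to $C([-T,0];H\oplus\rr)$. If $g_j\rightharpoonup0$ in $\mathcal H$, then $\qv{g(s),(\CS g_j)(s)}\to0$ boundedly for every $s$. By \eqref{gz} and \eqref{def-Mat}, $M\CS g_j\to0$ in $\mathcal H$. Thus $M\CS$ is compact.

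By Step 1, $I-M\CS$ has a nonzero kernel. By the Fredholm alternative, its range is a proper closed subspace of $\mathcal H$. Choose a continuous $b$ outside this range. If the hyperbolic game with data $(M,b)$ had an equilibrium with mean $z'$, then $g'=Mz'+b$ would satisfy $(I-M\CS)g'=b$. This is impossible.
\end{proof}

\begin{rem}
Nonuniqueness also occurs within the class of \cite{Qia26}. Keep the forcing $g$ of Step 1 and take $Q=\e I$. By \eqref{P-bound}, $P$ tends to zero uniformly as $\e\to0$, and so does $\Ga$. By \eqref{volt} and \eqref{mean}, the new mean $z_\e$ tends to $z$ uniformly. So \eqref{gz} gives $\qv{g,z_\e}\ge\chi/2$ for small $\e$, and \eqref{def-Mat} with $z_\e$ in place of $z$ again yields a continuum of equilibria. For $\sigma\ge\e^{-1}\sup_s|M(s)|$, this game has the cost \eqref{qian-cost} with
\[
\bar Q=M/\sigma,\qquad Q_0=\e I-\bar Q\ge0,\qquad\bar S=-\sigma I.
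\]
These data are of the form given in \cite[Remark 2.2]{Qia26} and satisfy (H1) and (H2). Thus (H3) cannot be deleted from \cite[Theorem 2.7]{Qia26}, even for a deterministic state in $\rr^2$.
\end{rem}

\begin{rem}\label{rem:D}
Theorem \ref{thm:main} does not extend to control in the diffusion, even when $A=C=0$. On $[-T,0]$, consider the scalar states
\[
dX_1=u\,ds,\qquad dX_2=u\,dW,\qquad dX_0=u_0\,ds.
\]
Take $h=h^\alpha$, $Q=0$, the terminal cost $\frac\alpha2X_2(0)^2$, and a forcing $(a,a_0)$ acting on $(X_1,X_0)$. By the It\^o isometry, the terminal cost only changes the weight of $\half u(s)^2$, as seen at time $t$, to $h(s-t)+\alpha h(-t)$. Completing the square as in Lemma \ref{lem:foc} gives an equilibrium response with $\Theta=0$ and
\[
\wdh u(t)=-n_\alpha(t)\int_t^0h(r-t)a(r)dr,\qquad n_\alpha(t)=\frac1{1+\alpha h^\alpha(-t)},
\]
while $\wdh u_0$ is as in Step 1. Here $n_\alpha(t)\to|t|/(1+|t|)$ uniformly on $[-1,0]$. Lemma \ref{lem:scalar} and \eqref{def-Mat} therefore give a monotone game with a continuum of equilibria. After $X_2$ is eliminated, the same example shows that the control cost cannot in general be discounted differently from the coupling.
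\end{rem}

\end{document}
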